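\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\usepackage[T1]{fontenc}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\let\scr\mathscr
\def\Pb{\mathbf{P}}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\QQ{\mathbb{Q}}
\def\ZZ{\mathbb{Z}}
\def\II{\mathbb{I}}
\def\dd{{\rm d}}
\def\td{\mathop{\rm tr.deg}\nolimits}
\def\sn{\mathop{\rm sn}\nolimits}
\def\cn{\mathop{\rm cn}\nolimits}
\def\dn{\mathop{\rm dn}\nolimits}

\begin{document}
\title{Poisson Source Localization on the Plane.\\ Arbitrary Number of Sources.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unknown number of sources on the plane has to be localized from the Poisson
processes recorded by $k$ detectors, which cannot tell which source produced a
given arrival. We prove that five detectors running at constant speed along
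small ellipses identify every finite configuration of sources, however large.
The ellipses can be given explicitly, and only one scalar, the speed of the
signal, has to avoid a countable set. If the emission times are unknown, seven
detectors suffice. The statement is false with four (respectively six)
detectors, and no finite number of fixed detectors has this property. The
proof rests on the functional transcendence of elliptic integrals. We also
construct a consistent estimator of the whole configuration and an
asymptotically efficient One-step MLE.
\end{abstract}

\noindent\textbf{Key words}: Inhomogeneous Poisson process, multiple sources,
moving detectors, identifiability, Ax--Schanuel theorem, one-step MLE.

\section{Introduction}

Suppose that $m$ sources on the plane emit Poisson signals, which travel with a
known speed $\nu$ and are recorded by $k$ detectors. A source is a pair
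$\vartheta=(z,s)$, where $z\in\RR^2$ is its position and $s$ is the start of
its emission. Either $s=0$ for all sources, or $s$ is unknown. We write $D=2$
in the first case and $D=3$ in the second, and regard $\vartheta$ as a point of
$\RR^D$. The $j$-th detector follows a known trajectory $a_j(t)$, $t\in\RR$,
with speed at most $V<\nu$. The signal reaches it at the instant
$\tau_j=\tau_j(\vartheta)$, the unique solution of
\begin{equation}\label{tau}
\nu\,(\tau_j-s)=\|z-a_j(\tau_j)\|.
\end{equation}
The observations are independent Poisson processes
$X_j=(X_j(t),\,0\le t\le T)$ with intensity functions $n\lambda_j(\mu,t)$,
where
\begin{equation}\label{int}
\lambda_j(\mu,t)=\lambda_0+\sum_{i=1}^m A_i\,\psi_j\bigl(t-\tau_j(\vartheta_i)\bigr),
\qquad \mu=\sum_{i=1}^m A_i\delta_{\vartheta_i}.
\end{equation}
The noise level $\lambda_0>0$ and the signal shapes $\psi_j$ are known, and
$n\to\infty$. The unknown parameter is the \emph{configuration} $\mu$, that is,
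the number $m$, the strengths $A_i>0$ and the distinct points $\vartheta_i$. No
bound on $m$ is assumed.

For one source and fixed detectors this model was studied by Chernoyarov and
Kutoyants \cite{CK}; see \cite{FKT} for discontinuous signals. Three
non-collinear detectors are then enough for efficient estimation. With several
sources each detector obtains an unlabeled list of arrival times, and different
configurations may produce the same $k$ lists. Chernoyarov, Dachian, Farinetto
and Kutoyants \cite{CDFK} showed that two sources are identifiable if the
detectors do not lie on a cross. The matching of arrivals with unknown emission
times is discussed by Boutin and Kemper \cite{BK}.

The known guarantees for \emph{all} configurations of $m$ sources, with
detectors placed in advance, need a number of detectors that grows with $m$.
Jin and Zhou \cite{JZ}, for a heat equation which leads to the same distance
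data, proved that any $2m+1$ sensors in general position suffice. They also
showed that three suffice if they are placed adaptively, or if a null set of
configurations is given up. For linear projections and equal strengths,
$O(\ln m\,\ln\ln m)$ generic directions suffice. This is due to Matou\v{s}ek,
P\v{r}\'{\i}v\v{e}tiv\'y and \v{S}kovro\v{n} \cite{MPS} on the plane, and to
Lester and S{\o}rensen \cite{LS}, who use lemmas of Hair and Sahai, in higher
dimension. Since $\|z-a\|^2$ is an affine function of $(z,\|z\|^2)$, the same
bound holds for generic fixed detectors when $D=2$.

We show that an arbitrarily small motion of the detectors removes the
dependence on $m$ altogether. There are three cases.
\begin{description}
\item[a) Moving detectors, $k\ge 2D+1$.] Let five detectors run at constant
speeds along small ellipses around the vertices of a regular pentagon, with
eccentricities $\frac13,\frac15,\frac17,\frac1{11},\frac1{13}$. Then for $D=2$
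and all but countably many $\nu$, every finite configuration is identifiable.
For $D=3$ seven detectors of this kind suffice.
\item[b) Moving detectors, $k=2D$.] Identifiability fails for an open dense set
of trajectories.
\item[c) Fixed detectors.] Identifiability fails for every $k$ and all
positions.
\end{description}
Case {\bf a}) is the main result and is proved in Sections 2 and 3. Cases
{\bf b}) and {\bf c}) are treated in Section 4, and efficient estimation in
Section 5.

The number $2D+1$ is familiar from Kolmogorov's superposition theorem and the
related separation of measures by families of functions (see Sternfeld
\cite{St}). There the functions are chosen from an infinite-dimensional space.
Here they are prescribed up to one real parameter, so the infinitely many
possible coincidences of arrival times cannot be removed one by one through
perturbations. We use instead the method of Ax \cite{Ax71,Ax72}. The idea of
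excluding overdetermined systems by comparing a transcendence degree with a
linear rank is known from the work of Zilber \cite{Zi}.

\section{Main result}

Call a trajectory $a:\RR\to\RR^2$ an \emph{elliptic motion} with the curve $E$
if
\[
a(t)=\gamma(P(t)),\qquad P^*\omega=\dd t .
\]
Here $E$ is a complex elliptic curve, $\gamma$ is a pair of rational functions
on $E$, $\omega$ is a rational differential on $E$ which has no residues and is
not exact, and $P:\RR\to E$ is a real analytic map avoiding the poles of
$\gamma$ and $\omega$. In other words, time is an elliptic integral of the
position.

\medskip
{\bf Example.} Consider the motion with constant speed $v$ along an ellipse
with semi-axes $\alpha>\alpha'$ and eccentricity $e\in(0,1)$. In terms of the
Jacobi functions of modulus $e$, the ellipse is $(\alpha\sn x,\alpha'\cn x)$ up
to a rigid motion, and
\[
\dd t=\omega=\alpha v^{-1}\dn^2x\;\dd x,\qquad
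E=\CC/(4{\rm K}\ZZ+4{\rm iK}'\ZZ).
\]
The function $\dn^2$ has no residues, and $\omega$ is not exact because its
integral over $[0,4{\rm K}]$ is positive. So this motion is elliptic. The
modular invariant of $E$ is $256(1-e^2+e^4)^3e^{-4}(1-e^2)^{-2}$. For $e=1/p$,
with $p$ an odd prime, it equals
\[
\frac{256\,(p^4-p^2+1)^3}{p^4(p^2-1)^2},
\]
and $p$ is the largest prime in its denominator. The invariants of isogenous
curves are integral over each other by the modular equation, so rational ones
have the same primes in their denominators. Hence different $p$ give
non-isogenous curves.

\bigskip
\noindent Geometric conditions ${\scr G}$.\\
${\scr G}_1$. {\it The trajectories $a_1,\dots,a_k$ are elliptic motions with
speeds at most $V$, and their curves $E_1,\dots,E_k$ are pairwise
non-isogenous.}\\
${\scr G}_2$. {\it No track $a_j(\RR)$ is contained in a line or in a
hyperbola.}\\
${\scr G}_3$. {\it No line meets three of the tracks.}

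\bigskip
The ellipses described in the Introduction satisfy ${\scr G}$. For $k\ge3$ the
condition ${\scr G}_3$ implies that the tracks are disjoint. We write
$\gamma_j,\omega_j,P_j$ for the objects attached to $a_j$.

Let $S\subset\RR^D$ be a finite set. We say that $\vartheta\in S$ is
\emph{isolated at the detector $j$} if
$\tau_j(\vartheta')\ne\tau_j(\vartheta)$ for all other $\vartheta'\in S$.

\begin{theorem}\label{T1}
Assume ${\scr G}$, and let $k\ge2(D+q)+1$, where $q\ge0$ is an integer. There
is a countable set ${\cal N}$ such that for every $\nu>V$ outside ${\cal N}$
the following holds: every non-empty finite set $S\subset\RR^D$ contains a
point which is isolated at no fewer than $q+1$ detectors.

In particular, if $k\ge 2D+1$ and $\nu\notin{\cal N}$, then every finitely
supported signed measure on $\RR^D$ is determined, among all such measures, by
its images under $\tau_1,\dots,\tau_k$.
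\end{theorem}

We take the same ${\cal N}$ for all admissible $q$. Replacing every $a_j(t)$ by
$a_j(ct)$ is equivalent, after a change of the time unit, to replacing $\nu$ by
$\nu/c$. Thus for a \emph{given} $\nu$ it is enough to multiply the speeds of
all detectors by a common factor $c\in(0,\nu/V)$ outside a countable set.

\medskip
{\bf Proof.} The second assertion follows from the first, applied with $q=0$ to
the support of the difference of two measures.

Suppose that the first assertion fails for some $\nu$ and
$S=\{\vartheta_1,\dots,\vartheta_N\}$, where $\vartheta_i=(z_i,s_i)$. For each
$j$ split $\{1,\dots,N\}$ into classes according to the value of
$\tau_j(\vartheta_i)$. Let $I_j$ be the family of classes with at least two
elements; we call them \emph{blocks}. Blocks of different detectors are
regarded as different objects. Every index $i$ belongs to a block of $I_j$ for
at least $k-q$ values of $j$.

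There are countably many patterns $(N,I_1,\dots,I_k)$ with this property. Fix
one. Let $Z$ be the set of tuples
$(\nu,(\vartheta_i),(t_\beta))$, with one real number $t_\beta$ for each block,
such that $\nu>V$, the $\vartheta_i$ are distinct, and
\begin{equation}\label{cone}
\|z_i-a_j(t_\beta)\|^2=\nu^2(t_\beta-s_i)^2,\qquad t_\beta\ge s_i,
\qquad i\in\beta\in I_j .
\end{equation}
It is enough to show that $\nu$ takes only countably many values on $Z$.

The set $Z$ is semianalytic, and so it is a countable union of connected
analytic submanifolds (\cite{BM}, Section 2). Suppose that $\nu$ is not constant
on one of them. Near a point where $\dd\nu\ne0$ we find an analytic arc in $Z$
parametrized by $\nu$ itself,
\[
\nu\longmapsto\bigl(\nu,(\vartheta_i(\nu)),(t_\beta(\nu))\bigr),
\qquad |\nu-\nu_0|<\varepsilon .
\]
We shall show that no such arc exists.

For $\beta\in I_j$ put $P_\beta(\nu)=P_j(t_\beta(\nu))$. Let ${\cal K}$ be the
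field of germs at $\nu_0$ of meromorphic functions of $\nu$. Let
$F\subset{\cal K}$ be the field generated over $\CC$ by $\nu$ and by the
coordinates of all $\vartheta_i$, $t_\beta$ and $P_\beta$. For vectors over $F$
the symbol $\|\cdot\|^2$ means the sum of squares. Lemma \ref{L1} bounds the
transcendence degree of $F$ from below, and Lemma \ref{L2} bounds it from
above. The two bounds are compatible only in a degenerate case, which is
excluded in Lemma \ref{L3}.

The first lemma is a form of the Ax--Schanuel theorem for elliptic integrals
(see Ax \cite{Ax72}, Brownawell and Kubota \cite{BrK}). We prove the form that
is needed here.

\begin{lemma}\label{L1}
There are subsets $B_j\subset I_j$, of cardinalities $r_j$, such that
\begin{itemize}
\item[\rm(i)] for every $\beta\in I_j$, both $t_\beta$ and $P_\beta$ are
algebraic over the field $\CC(t_b,P_b:b\in B_j)$;
\item[\rm(ii)] $\td F/\CC(\nu)\ge r_1+\dots+r_k$.
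\end{itemize}
\end{lemma}
{\bf Proof.} Let $\Omega$ be the space of K\"ahler differentials of $F$ over
$\CC$. Its dimension over $F$ is $\td F/\CC$. Differentiation in $\nu$ defines
an $F$-linear map $\iota:\Omega\to{\cal K}$, $\iota(f\,\dd g)=fg'$. For
$\beta\in I_j$ put
\[
\eta_\beta=\dd t_\beta-P_\beta^*\omega_j\in\Omega .
\]
The pull-back is algebraic: a non-constant $P_\beta$ is an embedding of
$\CC(E_j)$ in $F$. If $P_\beta$ is constant, then so is $t_\beta$, and we put
$\eta_\beta=0$. The forms $\eta_\beta$ are closed, and $\iota(\eta_\beta)=0$ by
the definition of an elliptic motion. Choose $B_j$ so that
$(\eta_b)_{b\in B_j}$ is a basis of the $\CC$-linear span of
$(\eta_\beta)_{\beta\in I_j}$.

\smallskip
\emph{Proof of} (i). Let $L$ be the algebraic closure in $F$ of
$\CC(t_b,P_b:b\in B_j)$, and let $\beta\in I_j$. The forms $\eta_b$,
$b\in B_j$, vanish in $\Omega_{F/L}$. Hence so does $\eta_\beta$, that is,
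\begin{equation}\label{rel}
\dd t_\beta=P_\beta^*\omega_j\quad\text{in }\Omega_{F/L}.
\end{equation}
If $P_\beta$ is defined over $L$, then $\dd t_\beta=0$ in $\Omega_{F/L}$, so
$t_\beta\in L$, as required.

Otherwise $L(P_\beta)$ is the function field $L(E_j)$. In characteristic zero,
algebraically independent elements have linearly independent differentials. So
\eqref{rel} shows that $t_\beta$ is algebraic over $L(E_j)$, and that
$\dd t_\beta=\omega_j$ in the finite extension it generates. The trace of
$t_\beta$, divided by the degree, is a function $g\in L(E_j)$ with
$\dd g=\omega_j$. Let $E^\circ\subset E_j$ be an affine open set, defined over
$\CC$, on which $\omega_j$ is regular. A pole of $g$ is a pole of $\dd g$, so
$g\in L\otimes_\CC\CC[E^\circ]$. Applying a $\CC$-linear map $L\to\CC$ which
sends $1$ to $1$, we obtain $g_0\in\CC[E^\circ]$ with $\dd g_0=\omega_j$. This
is impossible, because $\omega_j$ is not exact.

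\smallskip
\emph{Proof of} (ii). We first show that the forms $\eta_b$,
$b\in B_1\cup\dots\cup B_k$, are independent over $\CC$. Let
$\sum_bc_b\eta_b=0$ and put $\alpha_j=\sum_{b\in B_j}c_bP_b^*\omega_j$. Then
$\sum_j\alpha_j=\dd\bigl(\sum_b c_bt_b\bigr)$.

Take a smooth projective variety $Y$ with function field $F$ on which all $P_b$
are morphisms. Take an affine open set $U\subset Y$ on which the $t_b$ are
regular and the $P_b$ avoid the poles of the corresponding $\omega_j$. Since
$\omega_j$ has no residues, its periods define a class
$[\omega_j]\in H^1(E_j,\CC)$. The periods of $\alpha_j$ along loops in $U$ are
given by the class
\[
h_j=\sum_{b\in B_j}c_bP_b^*[\omega_j]\in H_j\otimes\CC,\qquad
H_j=\sum_{b\in B_j}P_b^*H^1(E_j,\QQ)\subset H^1(Y,\QQ).
\]
Every loop in $Y$ is homotopic to a loop in $U$, and $\sum_j\alpha_j$ is exact
on $U$. Therefore $\sum_jh_j=0$.

The rational Hodge structures $H^1(E_j,\QQ)$ are simple. They are pairwise
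non-isomorphic, because the curves are non-isogenous. Each $H_j$ is a sum of
copies of $H^1(E_j,\QQ)$, so the sum $H_1+\dots+H_k$ is direct. Thus $h_j=0$
for every $j$.

A closed regular $1$-form with zero periods on a smooth affine variety is the
differential of a regular function \cite{Gr}. Hence $\alpha_j$ is exact, and
$\sum_{b\in B_j}c_b\eta_b=\dd f_j$ for some $f_j\in F$. Applying $\iota$ gives
$f_j'=0$. So $f_j\in\CC$ and $\sum_{b\in B_j}c_b\eta_b=0$. By the choice of
$B_j$, all $c_b$ vanish.

Next, the same forms are independent over $F$; this is the argument of
\cite{Ax71}. Otherwise take a shortest relation and write it as
$\eta_{b_0}+\sum_{l\ge1}f_l\eta_{b_l}=0$. The forms $\eta_{b_l}$, $l\ge1$, are
then independent over $F$. Exterior differentiation gives
$\sum_l\dd f_l\wedge\eta_{b_l}=0$, and contraction with $\iota$ gives
$\sum_lf_l'\otimes\eta_{b_l}=0$ in ${\cal K}\otimes_F\Omega$. So all $f_l$ are
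constants, which contradicts independence over $\CC$.

Finally, $\iota(\dd\nu)=1$, so $\dd\nu$ is not in the $F$-span of the $\eta_b$.
Hence $\td F/\CC\ge1+\sum_jr_j$, which is (ii).

\begin{lemma}\label{L2}
{\rm(i)} If $i$ belongs to $D$ blocks of different detectors, then
$\vartheta_i$ is algebraic over the field generated over $\CC(\nu)$ by the
$t_\beta,P_\beta$ of these blocks.

{\rm(ii)} If $i\ne i'$ belong to a block $\beta$, then $t_\beta$ and $P_\beta$
are algebraic over $\CC(\nu,\vartheta_i,\vartheta_{i'})$.
\end{lemma}
{\bf Proof.} (i) Call this field $K$ and write $\vartheta_i=(z,s)$. Let
$t_l\in K$ and $y_l\in K^2$, $l=1,\dots,D$, be the times and the detector
positions of the blocks, so that $\|z-y_l\|^2=\nu^2(t_l-s)^2$. The difference
of two of these equations is linear in $(z,s)$.

For $D=2$ it gives $z=w_0+xw_1$, where $w_0\in K^2$, $x\in F$, and $w_1$ is the
vector $y_1-y_2$ turned through a right angle. Then $x$ satisfies a quadratic
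equation over $K$ with leading coefficient $\|y_1-y_2\|^2$. This coefficient is
positive for real $\nu$.

For $D=3$ the points $y_1,y_2,y_3$ are not collinear, by ${\scr G}_3$. The two
linear equations give $z=w_0+sw_1$, where $w_0,w_1\in K^2$ are real for real
$\nu$. Then $s$ is a root of the polynomial
\[
R(x)=\|w_0+xw_1-y_l\|^2-\nu^2(t_l-x)^2,
\]
which does not depend on $l$. If $R$ were identically zero, the values $x=t_l$
would give $y_l=w_0+t_lw_1$ for $l=1,2,3$, contrary to ${\scr G}_3$. So $s$ and
$z$ are algebraic over $K$.

(ii) Let $\beta\in I_j$ and put $\delta=\nu(s_{i'}-s_i)$. By \eqref{cone} the
point $y=\gamma_j(P_\beta)$ satisfies $\|z_i-y\|-\|z_{i'}-y\|=\delta$ for real
$\nu$. It is therefore a zero of the polynomial
\[
Q(y)=\bigl(\|z_i-y\|^2-\|z_{i'}-y\|^2-\delta^2\bigr)^2-4\delta^2\|z_{i'}-y\|^2 .
\]
Take $\nu=\nu_0$. Then $|\delta|\le\|z_i-z_{i'}\|$, and so $z_i\ne z_{i'}$,
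because the two sources are distinct. The real zero set of $Q$ is a line if
$\delta=0$ or $|\delta|=\|z_i-z_{i'}\|$. Otherwise it is a hyperbola with foci
$z_i,z_{i'}$. By ${\scr G}_2$ it does not contain the $j$-th track.

Consequently $Q\circ\gamma_j$ is a non-zero rational function on $E_j$ with
coefficients in $\CC(\nu,\vartheta_i,\vartheta_{i'})$. Its zero $P_\beta$ is
algebraic over this field, and by \eqref{cone} so is $t_\beta$.

\begin{lemma}\label{L3}
The functions $t_\beta(\nu)$ are not all constant.
\end{lemma}
{\bf Proof.} Suppose that they are. Fix a source $\vartheta_i=(z,s)$ and let
$J_i$ be the set of detectors at which $i$ belongs to a block. Then
$|J_i|\ge k-q\ge5$. Let $t_j$ and $y_j=a_j(t_j)$, $j\in J_i$, be the
corresponding constant times and positions. With $u=\nu^2$ the equations
\eqref{cone} become
\begin{equation}\label{lin}
\bigl(\|z\|^2-us^2\bigr)-2\langle y_j,z\rangle+2t_j\,(us)=ut_j^2-\|y_j\|^2,
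\qquad j\in J_i .
\end{equation}
Regard this as a linear system for $\|z\|^2-us^2$, $z$ and, if $D=3$, $us$. Its
matrix is constant.

Suppose that the matrix has full column rank. By ${\scr G}_3$ this is always so
for $D=2$. Then $z=w_0+uw_1$ and $us=\sigma_0+u\sigma_1$ with real constants,
and \eqref{cone} gives the polynomial identity
\[
u\,\|w_0+uw_1-y_j\|^2=\bigl(u(t_j-\sigma_1)-\sigma_0\bigr)^2 .
\]
The coefficients of $u^3$, $u^0$ and $u^1$ give in turn $w_1=0$, $\sigma_0=0$
and $w_0=y_j$. The last equality cannot hold for all $j\in J_i$, since the
tracks are disjoint.

Hence $D=3$, and $t_j=\langle w,y_j\rangle+c_i$ for all $j\in J_i$, with some
constants $w\in\RR^2$ and $c_i$. For each $\nu$ the quadratic polynomial
\[
y\longmapsto\|z-y\|^2-u\,(\langle w,y\rangle+c_i-s)^2
\]
vanishes at five fixed points, no three of which are collinear. So all these
polynomials are proportional. Their leading parts
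$\|y\|^2-u\langle w,y\rangle^2$ are proportional for different $u$ only if
$w=0$. Thus the source $i$ reaches all detectors of $J_i$ at the same instant
$c_i$.

This holds for every $i$. Take $i\ne i'$ in one block. Then $c_i=c_{i'}=c$, and
$|J_i\cap J_{i'}|\ge k-2q\ge3$. Both $z_i$ and $z_{i'}$ are the centre of the
circle through three non-collinear points $a_j(c)$. So $z_i=z_{i'}$, and
$s_i=s_{i'}$ by \eqref{cone}. This contradicts
$\vartheta_i\ne\vartheta_{i'}$.

\bigskip
We can now finish the proof of Theorem \ref{T1}. Number the detectors so that
$r_1\le\dots\le r_k$, put $p=D+q$, and let
\[
K=\CC\bigl(\nu,\;t_b,P_b:\ b\in B_1\cup\dots\cup B_p\bigr).
\]
By Lemma \ref{L1}(i), the times and points of all blocks of the first $p$
detectors are algebraic over $K$. Each index $i$ belongs to blocks of at least
$p-q=D$ of these detectors. So all sources are algebraic over $K$ by Lemma
\ref{L2}(i). By Lemma \ref{L2}(ii) the times and points of all remaining blocks
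are algebraic over $K$ too. Thus $F$ is algebraic over $K$.

Each pair $(t_b,P_b)$ contributes at most $2$ to the transcendence degree.
Together with Lemma \ref{L1}(ii) this gives
\[
r_1+\dots+r_k\;\le\;\td F/\CC(\nu)\;\le\;2(r_1+\dots+r_p)\;\le\;r_1+\dots+r_{2p}.
\]
Since $k\ge2p+1$, we get $r_k=0$, and so all $r_j$ are zero. By Lemma
\ref{L1}(i) every $t_\beta$ is then algebraic over $\CC$, that is, constant.
This contradicts Lemma \ref{L3}, and the theorem is proved.

\section{Simple consistent estimator}

We return to the observations \eqref{int}. The sources are now assumed to lie
in a known compact set $\Theta\subset\RR^D$ with non-empty interior.

\bigskip
\noindent Regularity conditions ${\scr R}$.\\
${\scr R}_1$. {\it $0<\tau_j(\vartheta)<T$ for all $j$ and all
$\vartheta\in\Theta$.}\\
${\scr R}_2$. {\it Each $\psi_j$ is locally integrable, vanishes on
$(-\infty,0]$, and is positive and $C^\infty$ on $(0,\infty)$. It does not
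coincide almost everywhere with a $C^\infty$ function in any neighbourhood of
$0$.}

\bigskip
The shapes $\psi_j(t)=ct^\kappa$, $t>0$, satisfy ${\scr R}_2$ for all
$\kappa>-1$. So the smooth, cusp, change-point and explosive fronts listed in
\cite{CK} are all covered.

Let ${\cal M}_m$ be the set of configurations in $\Theta$ with at most $m$
sources, with the topology of weak convergence. Put
\[
\Lambda_j(\mu,t)=\int_0^t\lambda_j(\mu,v)\,\dd v,\qquad
\rho_n(\mu)=\max_j\sup_{0\le t\le T}\bigl|n^{-1}X_j(t)-\Lambda_j(\mu,t)\bigr|.
\]
The map $\mu\mapsto\Lambda_j(\mu,\cdot)\in C[0,T]$ is continuous, and
$\Lambda_j(\mu,T)\ge c\,\mu(\Theta)$ with $c>0$. The sets
$\{\mu\in{\cal M}_m:\mu(\Theta)\le C\}$ are compact, so $\rho_n$ attains its
minimum on ${\cal M}_m$. Define
\[
m_n^*=\min\Bigl\{m:\ \min_{{\cal M}_m}\rho_n\le n^{-1/4}\Bigr\},
\]
with $m_n^*=0$ if there is no such $m$. Let $\mu_n^*$ be a measurable minimizer
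of $\rho_n$ on ${\cal M}_{m_n^*}$.

\begin{theorem}\label{T2}
Assume ${\scr G}$ and ${\scr R}$, and let $k\ge2D+1$ and $\nu\notin{\cal N}$.
For every true configuration $\mu_0$, with any number $m_0$ of sources,
$\Pb_{\mu_0}(m_n^*=m_0)\to1$. The sources and the strengths of $\mu_n^*$,
suitably numbered, converge in probability to those of $\mu_0$.
\end{theorem}
{\bf Proof.} Put
$\rho(\mu)=\max_j\sup_t|\Lambda_j(\mu,t)-\Lambda_j(\mu_0,t)|$. We first check
that $\rho(\mu)>0$ for $\mu\ne\mu_0$. Let
$\mu-\mu_0=\sum_{\vartheta\in S}c_\vartheta\delta_\vartheta$, with all
$c_\vartheta\ne0$. If $\rho(\mu)=0$, then for every $j$
\[
\sum_{\vartheta\in S}c_\vartheta\,\psi_j\bigl(t-\tau_j(\vartheta)\bigr)=0
\quad\text{for almost all }t\in[0,T].
\]
By Theorem \ref{T1} some $\vartheta\in S$ is isolated at some detector $j$. Near
$t=\tau_j(\vartheta)$ all other terms of the $j$-th sum are $C^\infty$. This
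contradicts ${\scr R}_2$.

By compactness, $\rho$ is bounded away from zero on ${\cal M}_{m_0-1}$, and on
the complement in ${\cal M}_{m_0}$ of any neighbourhood of $\mu_0$. Doob's
inequality gives $\rho_n(\mu_0)=O_\Pb(n^{-1/2})$, and
$|\rho_n(\mu)-\rho(\mu)|\le\rho_n(\mu_0)$ for all $\mu$. Hence $m_n^*=m_0$ with
probability tending to one. On this event
\begin{equation}\label{rate}
\rho(\mu_n^*)\le2\rho_n(\mu_0)=O_\Pb(n^{-1/2}).
\end{equation}
So $\mu_n^*\to\mu_0$ in probability. Since $\mu_n^*$ has at most $m_0$ atoms and
$\mu_0$ has exactly $m_0$, the atoms and their weights converge.

\section{Fixed detectors and the case $k=2D$}

Here we show that Theorem \ref{T1} needs both the motion and the number $2D+1$.
Call two disjoint sets of $m$ sources \emph{twins} if at every detector they
produce the same list of arrival times, counted with multiplicity. With unit
strengths, twins give the same law of the observations. Thus no consistent
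estimator exists if $\Theta$ contains twins.

\begin{proposition}\label{P1}
For any $k$ fixed detectors at distinct points, $\Theta$ contains twins with
$m=(k+1)!/2$.
\end{proposition}
In particular, at least $(1+o(1))\ln m/\ln\ln m$ fixed detectors are needed for
$m$ sources. For linear projections the corresponding classical example is a
parallelepiped with alternating signs \cite{MPS}. For distances we use
permutations.

\medskip
{\bf Proof.} Identify the plane with $\CC$. Take an interior point $(z_*,s_*)$
of $\Theta$ with $z_*$ different from the detectors $a_j$. Put $b_0=0$ and
$b_j=a_j-z_*$. Let $u_l=\exp({\rm i}\varepsilon x_l)$ with real
$x_0,\dots,x_k$. For each permutation $\sigma$ of $\{0,\dots,k\}$ define
$\vartheta_\sigma=(z_\sigma,s_*)$ by
\begin{equation}\label{star}
z_\sigma=z_*+\frac1{u_{\sigma(0)}}\sum_{l=1}^k\bigl(1-u_{\sigma(l)}\bigr)b_l
=z_*-{\rm i}\varepsilon\sum_{l=0}^kx_{\sigma(l)}b_l+O(\varepsilon^2).
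\end{equation}
The numbers $b_0,\dots,b_k$ are distinct, so the sums $\sum_lx_{\sigma(l)}b_l$
are different linear functions of $x$ for different $\sigma$. Hence for generic
$x$ and small $\varepsilon>0$ the $\vartheta_\sigma$ are distinct points of
$\Theta$. Further,
\[
u_{\sigma(0)}(z_\sigma-a_j)=\sum_{l=1}^kb_l-\sum_{l\ne0,j}u_{\sigma(l)}b_l
-\bigl(u_{\sigma(0)}+u_{\sigma(j)}\bigr)b_j .
\]
The right side does not change when $\sigma(0)$ and $\sigma(j)$ are exchanged,
and $|u_l|=1$. So this exchange preserves the distance to $a_j$, and it changes
the parity of $\sigma$. The even and the odd permutations therefore give twins.

\bigskip
Now let ${\cal A}$ be the space of trajectories $\RR\to\RR^2$ with Lipschitz
constant at most $V>0$, with the topology of locally uniform convergence.

\begin{proposition}\label{P2}
Let $k=2D$ and $\nu_0>V$. There is an open dense set
${\cal U}\subset{\cal A}^k$ such that, for each element of ${\cal U}$ and all
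$\nu$ close enough to $\nu_0$, the set $\Theta$ contains twins. Some elements
of ${\cal U}$ satisfy ${\scr G}$. Thus Theorem \ref{T1} is false for $k=2D$.
\end{proposition}
{\bf Proof.} Let $\nu=\nu_0$. Take any trajectories and an interior point
$\vartheta_*=(z_*,s_*)$ of $\Theta$. By a small change of time, make the $j$-th
detector rest at a point $a_j^*$ during a short interval around
$\tau_j(\vartheta_*)$. Put $b_j=a_j^*-z_*$. After small translations of the
trajectories we may assume that, for each $j$, the numbers $\det(b_j,b_l)$,
$1\le l\le k$, $l\ne j$, are non-zero and distinct.

For small $\varepsilon$ the signals of the sources \eqref{star} arrive during
the rests, so these sources again form twins. Moreover,
\[
\|z_\sigma-a_j^*\|=\|b_j\|-\frac{\varepsilon}{\|b_j\|}
\sum_{l}x_{\sigma(l)}\det(b_j,b_l)+O(\varepsilon^2).
\]
So for generic $x$ and small $\varepsilon$ the blocks of the detector $j$ are
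exactly the pairs $\beta=\{\sigma,\sigma'\}$, where $\sigma$ is even and
$\sigma'=\sigma\circ(0\,j)$. Let $t_\beta$ be their arrival times. With
$N=(k+1)!$ there are $kN/2=DN$ blocks in all. The equations
\begin{equation}\label{sys}
\tau_j(\vartheta_\sigma)-\tau_j(\vartheta_{\sigma'})=0,
\qquad \{\sigma,\sigma'\}\in I_j,\quad j=1,\dots,k,
\end{equation}
thus form a square system for the $N$ sources. We make our solution of it
non-degenerate.

Add to $a_j$ a smooth $C^1$-small function, supported in the interval of rest,
which vanishes at each $t_\beta$, $\beta\in I_j$, and has a prescribed small
derivative $w_\beta$ there. The arrival times of our sources do not change.
Differentiating \eqref{tau} gives
\begin{equation}\label{grad}
\dd\tau_j=\frac{\ell}{\nu+\langle {\bf n},a_j'(\tau_j)\rangle},\qquad
\ell=\langle {\bf n},\dd z\rangle+\nu\,\dd s,\qquad
{\bf n}=\frac{z-a_j(\tau_j)}{\|z-a_j(\tau_j)\|},
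\end{equation}
where $\dd s=0$ if $D=2$. Any $D$ covectors $\ell$ with pairwise non-parallel
vectors ${\bf n}$ are independent. For $D=3$ this holds because three points of
a circle are not collinear.

Up to a non-zero factor, the row $\beta$ of the Jacobian of \eqref{sys} is
\[
y_\beta\,\ell_{\beta,\sigma}-\ell_{\beta,\sigma'},\qquad
y_\beta=\frac{\nu+\langle {\bf n}_{\beta,\sigma'},w_\beta\rangle}
{\nu+\langle {\bf n}_{\beta,\sigma},w_\beta\rangle},
\]
where $\ell_{\beta,\sigma}$ acts on the coordinates of $\vartheta_\sigma$. Since
${\bf n}_{\beta,\sigma}\ne{\bf n}_{\beta,\sigma'}$, the numbers $y_\beta$ can be
chosen freely near $1$. The determinant of these rows is a polynomial in the
$y_\beta$, of degree at most one in each.

Consider the coefficient of the product of all $y_\beta$ with
$\beta\in I_1\cup\dots\cup I_D$. It is the determinant with rows
$\ell_{\beta,\sigma}$ for $j\le D$ and $-\ell_{\beta,\sigma'}$ for $j>D$. This
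matrix splits into $D\times D$ diagonal blocks, one for each source. Each of
them is non-singular, because the $b_j$ are pairwise non-parallel and
$\varepsilon$ is small. Hence the Jacobian is non-singular for suitable
arbitrarily small $w_\beta$.

The function $\nu(t-s)-\|z-a_j(t)\|$ grows in $t$ at a rate of at least
$\nu-V$. So $\tau_j$ depends continuously on $(a_j,\nu)$, uniformly on $\Theta$.
By the invariance of the Brouwer degree, the system \eqref{sys} has a nearby
solution for all nearby trajectories and speeds, and this solution gives twins.
Let ${\cal U}$ be the union of the open sets of trajectories obtained in this
way. It is dense, because the initial trajectories were arbitrary.

For the last claim, start from fixed detectors with no three on a line. The
construction gives smooth trajectories $(a_j)\in{\cal U}$ with speeds below
$V/2$, constant outside a bounded interval, and with tracks satisfying
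${\scr G}_3$. Take a large $R$ and put $v_j(t)=\sn(\delta t,e_j)$. Here the
moduli $e_j$ give non-isogenous curves, as in the Example, and $\delta$ is so
small that $v_j'>0$ on $[-R,R]$. On this interval $a_j=g_j(v_j)$, where $g_j$ is
smooth on $[-1,1]$ and constant outside $v_j([-R,R])$.

Replace $g_j$ by a $C^1$-close polynomial curve $\tilde g_j$ not contained in a
line. Then $\tilde g_j(v_j(t))$ is an elliptic motion with a holomorphic
$\omega_j$. Its speed is below $V$ on all of $\RR$, since $|v_j'|$ is a function
of $v_j$. A non-constant polynomial curve does not lie on a hyperbola, and
${\scr G}_3$ is stable under small changes of compact tracks. So the new
motions satisfy ${\scr G}$. They belong to ${\cal U}$ if $R$ is large and the
approximation is close.

\section{One-step MLE}

For smooth fronts the estimator of Section 3 can be made efficient by one
scoring step. This is Le Cam's classical device, applied to a single source in
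\cite{CK}. The new point is that the Fisher information need not be assumed
non-degenerate, because Theorem \ref{T1} implies it. We add one condition.

\bigskip\noindent
${\scr R}_3$. {\it The functions $\psi_j$ belong to $C^2(\RR)$. No line meets
two tracks and the set $\{z:(z,s)\in\Theta\}$.}

\bigskip
Under ${\scr R}_3$ the functions $\tau_j$ are smooth near $\Theta$, and by
\eqref{grad} any $D$ of their gradients are independent. Write a configuration
of $m$ sources as the vector $\theta=(A_1,\vartheta_1,\dots,A_m,\vartheta_m)$,
and let a dot denote the gradient in $\theta$. The Fisher information matrix
and the normalized score are
\begin{align*}
\II(\theta)&=\sum_{j=1}^k\int_0^T
\frac{\dot\lambda_j(\theta,t)\dot\lambda_j(\theta,t)^\top}{\lambda_j(\theta,t)}\,\dd t,\\
S_n(\theta)&=\frac1n\sum_{j=1}^k\int_0^T
\frac{\dot\lambda_j(\theta,t)}{\lambda_j(\theta,t)}
\bigl[\dd X_j(t)-n\lambda_j(\theta,t)\,\dd t\bigr].
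\end{align*}

\begin{lemma}\label{L4}
Assume ${\scr G}$ and ${\scr R}_1$--${\scr R}_3$, and let $\nu\notin{\cal N}$.
If $k\ge2D+1$, then for each $m$ the matrix $\II(\theta)$ is non-degenerate for
almost all $\theta$. If $k\ge4D-1$, it is non-degenerate for every
configuration.
\end{lemma}
{\bf Proof.} Let $(\alpha_1,\xi_1,\dots,\alpha_m,\xi_m)\ne0$ be in the kernel of
$\II(\theta)$, and put $S=\{\vartheta_i:(\alpha_i,\xi_i)\ne0\}$. With
$c_{ij}=A_i\langle\nabla\tau_j(\vartheta_i),\xi_i\rangle$ we have, for all $j$
and $t\in[0,T]$,
\[
\sum_{\vartheta_i\in S}\bigl(\alpha_i\psi_j-c_{ij}\psi_j'\bigr)
\bigl(t-\tau_j(\vartheta_i)\bigr)=0 .
\]
Suppose that $\vartheta_i$ is isolated in $S$ at the detector $j$. Then
$\alpha_i\psi_j-c_{ij}\psi_j'$ is $C^\infty$ near $0$. If $c_{ij}\ne0$, then
$\psi_j$ solves a linear differential equation with a smooth right side, and so
it is $C^\infty$ near $0$. This contradicts ${\scr R}_2$. Hence $c_{ij}=0$, and
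then $\alpha_i=0$ by ${\scr R}_2$ again.

If this happens at $D$ detectors, then also $\xi_i=0$, which contradicts
$\vartheta_i\in S$. So no point of $S$ is isolated at $D$ detectors. For almost
every $\theta$ this is impossible, since the arrival times at each detector are
all different. For $k\ge4D-1$ it is impossible for every $\theta$, by Theorem
\ref{T1} with $q=D-1$.

\bigskip
Let $\theta_n^*$ be the vector of the estimator $\mu_n^*$, and define
\[
\theta_n^\star=\theta_n^*+\II(\theta_n^*)^{-1}S_n(\theta_n^*).
\]
If the matrix is singular, put $\theta_n^\star=\theta_n^*$. The resulting
configuration does not depend on the numbering of the sources. In the next
theorem they are numbered so that $\theta_n^*$ is closest to the true vector
$\theta_0$.

\begin{theorem}\label{T3}
Assume ${\scr G}$ and ${\scr R}_1$--${\scr R}_3$, and let $\nu\notin{\cal N}$.
If $k\ge4D-1$, then for every configuration $\theta_0$ in the interior of
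$\Theta$, with any unknown number of sources,
\[
\sqrt n\,(\theta_n^\star-\theta_0)=\II(\theta_0)^{-1}\sqrt n\,S_n(\theta_0)+o_\Pb(1)
\Longrightarrow{\rm N}\bigl(0,\II(\theta_0)^{-1}\bigr).
\]
The estimator is asymptotically efficient in the sense of the H\'ajek--Le Cam
convolution theorem. If $k\ge2D+1$, the same holds for almost every
configuration of each size.
\end{theorem}
{\bf Proof.} By Theorem \ref{T2} we may work on the event $m_n^*=m_0$, and
$\theta_n^*\to\theta_0$ in probability. By Lemma \ref{L4} the derivative at
$\theta_0$ of the map
$\theta\mapsto(\Lambda_j(\theta,\cdot))_j\in C[0,T]^k$ is injective. So
$\rho\ge c\|\theta-\theta_0\|$ near $\theta_0$, and \eqref{rate} gives
$\theta_n^*-\theta_0=O_\Pb(n^{-1/2})$.

For a continuous function $g$, the integrals
$n^{-1}\int_0^Tg(\theta,t)\,\dd X_j(t)$ converge in probability to
$\int_0^Tg(\theta,t)\lambda_j(\theta_0,t)\,\dd t$. The convergence is uniform on
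compact sets of $\theta$, because $g$ is uniformly continuous there and
$X_j(T)=O_\Pb(n)$. Hence $\dot S_n$ converges uniformly near $\theta_0$ to a
continuous matrix function, whose value at $\theta_0$ is $-\II(\theta_0)$. It
follows that
\[
S_n(\theta_n^*)=S_n(\theta_0)-\II(\theta_0)(\theta_n^*-\theta_0)+o_\Pb(n^{-1/2}).
\]
Substitution in the definition of $\theta_n^\star$ gives the stated expansion.
The central limit theorem for Poisson integrals (\cite{Kut98}, Theorem 1.1)
gives $\sqrt nS_n(\theta_0)\Longrightarrow{\rm N}(0,\II(\theta_0))$.

The gradient of the log-likelihood is $nS_n$. So the same two limits show that
the family with $m_0$ sources is locally asymptotically normal, with the
central sequence $\sqrt nS_n(\theta_0)$. An estimator with the above expansion
is regular and attains the convolution bound (\cite{vdV}, Chapter 8).

\section{Discussion}

Theorem \ref{T1} concerns arrival times only, and the identifiability argument
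of Section 3 uses only the fact that a signal is not smooth at its front. The
model \eqref{int} neglects the motion of a detector while the signal is being
received. One may use instead the retarded signal
$\psi_j(t-s-\nu^{-1}\|z-a_j(t)\|)$, multiplied by a known smooth positive
attenuation factor. For sources off the tracks its only singularity is still at
$t=\tau_j(\vartheta)$, so identifiability holds by the same argument.
Proposition \ref{P2} is not claimed for that model, in which the distortion of
the signal carries additional information.

Several questions remain open. The proof gives no way to decide whether a
particular speed belongs to ${\cal N}$. Proposition \ref{P2} does not exclude
that some special motions of $2D$ detectors, forming a nowhere dense set,
identify all configurations. Uniform motion along circles is not covered: the
non-isogeny condition is what separates the detectors in Lemma \ref{L1}, and it
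has no counterpart there. Finally, Theorems \ref{T2} and \ref{T3} hold for each
fixed configuration. They do not say how large $n$ must be in terms of the
number of sources and the size of the orbits. Proposition \ref{P1} shows that
it must grow without bound when the orbits shrink to points and
$m\ge(k+1)!/2$.

\end{document}
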